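\documentclass[12pt,a4paper]{article}
\usepackage{amsfonts,amsmath,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage{indentfirst}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem*{thmA}{Theorem A}
\newtheorem*{thmB}{Theorem B}
\newtheorem*{thmC}{Theorem C}
\theoremstyle{definition}
\newtheorem{rmk}{Remark}[section]
\numberwithin{equation}{section}
\renewcommand{\arraystretch}{1.3}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\tR}{\widetilde{R}}
\newcommand{\eps}{\varepsilon}

\title{\bf Bayesian Tests Based on Mixtures of Jacobians:\\ Sharp Bounds and Flexibility of the Decay Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Two H\"older Gibbs measures on the full shift with $d$ symbols, with Jacobians $J_0$ and $J_1$, can be tested against each other by comparing the Birkhoff average of $\log((1-\lambda)J_0+\lambda J_1)$ with a threshold. Ferreira, Lopes and Lopes introduced these Bayesian tests and stated that the decay rate $R(\lambda)$ of the error is largest at $\lambda=0$. We show that this is false in general, and we determine how much can be gained. For $0<\lambda<1$ one has $R(\lambda)\le(1+1/\lambda)R(0)$, and the constant is sharp on every alphabet. We find the closure of the joint range, over all finite alphabets, of $R(0)$, $R(\lambda)$ and the Chernoff information $C$. Every bounded, continuous, non-negative function on $(0,1)$ is a locally uniform limit of functions $R$, even with two symbols. Finally, if the rejection region may be reversed, the best test of the family has rate at least $\max\{0,C-\frac12\log d\}$. This bound is approached arbitrarily closely, even when all H\"older statistics between $\log J_0$ and $\log J_1$ are allowed. The approximating examples are Markov measures of finite, but unbounded, order.

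\medskip
\noindent\textbf{Keywords:} Bayesian Tests, Chernoff Information, Gibbs Measures, Jacobians, Large Deviations, Mismatched Tests, Flexibility.

\medskip
\noindent\textbf{2020 Mathematics Subject Classification:} 62C10, 62M02, 60F10, 37D35.
\end{abstract}

\section{Introduction}

Suppose that a sequence of symbols is produced by one of two known stationary sources, $\mu_0$ or $\mu_1$, and that we have to say which. A simple method is to fix one model, compute the log-likelihood per symbol that it gives to the data, and compare the result with a threshold. The model may be one of the two sources, or an interpolation between them. We want to know how this choice affects the probability of a wrong decision, and how much can be lost in comparison with the likelihood ratio test.

Let $\Omega=\{1,\dots,d\}^{\mathbb N}$, with $d\ge2$. We write $y=(y_0,y_1,\dots)$ for its points, $\sigma$ for the shift, and $ay$ for the point obtained by placing the letter $a$ in front of $y$. The set of invariant probabilities is $\cM$, the entropy of $\nu\in\cM$ is $h(\nu)$, and the pressure of a potential $A$ is $P(A)=\max_{\nu\in\cM}\{h(\nu)+\int A\,d\nu\}$.

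A \emph{Jacobian} is a positive H\"older function $J$ with $\sum_aJ(ay)=1$ for all $y$. It satisfies $P(\log J)=0$, and the unique equilibrium measure of $\log J$ is its \emph{Gibbs measure}. This measure is mixing and determines $J$. We refer to \cite{PP} for these facts. By a \emph{pair} we mean two distinct Gibbs measures $\mu_0,\mu_1$, with Jacobians $J_0,J_1$. We speak of a \emph{Markov pair} when both Jacobians depend on finitely many coordinates. The measures are then Markov chains of finite order with positive transition probabilities.

The \emph{Chernoff information} of a pair is
\begin{equation}\label{defC}
C:=-\min_{0\le b\le1}P\big(b\log J_0+(1-b)\log J_1\big).
\end{equation}
It is the decay rate of the error for the test based on $\log J_0-\log J_1$ (Theorem B in \cite{FLL}). For independent samples this goes back to \cite{Ch}. Optimal tests based on cylinder sets are studied in \cite{DLL} for Gibbs measures, and error exponents for a larger class of measures are obtained in \cite{CJPS}.

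In Section 6 of \cite{FLL}, Ferreira, Lopes and Lopes introduced Bayesian tests based on the Birkhoff averages of $\log J_\lambda$, where
\begin{equation}\label{Jl}
J_\lambda:=(1-\lambda)J_0+\lambda J_1,\qquad 0\le\lambda\le1,
\end{equation}
is again a Jacobian. They described the best decay rate $R(\lambda)$ in terms of the pressure. They also stated that $R$ is decreasing in the range where it is positive, so that $\lambda=0$ is the best choice. That statement is illustrated there by a graph for two Markov chains, but it is not proved.

It turns out to be false, and we measure how far the choice $\lambda=0$ can be improved. For $0<\lambda<1$ the supremum of the ratio $R(\lambda)/R(0)$ is exactly $1+1/\lambda$ (Theorem A). On compact subsets of $(0,1)$, the function $R$ can be uniformly close to any non-negative continuous function (Theorem B). We also find the worst-case loss of the whole family with respect to $C$. It is $\log d$ for the rejection regions of \cite{FLL}, and $\frac12\log d$ if they may be reversed (Theorem C). The inequalities hold for all pairs. Their sharpness is proved by approximation, with Markov pairs of growing order, and we do not claim that the limiting values are attained.

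Tests with a statistic other than the likelihood ratio are called mismatched. For their error exponents with independent samples see \cite{BG} and \cite{UHMSV}. In particular, \cite{BG} studies the worst case when the mismatch is small. The test with $\lambda=0$ is also used as a detector of machine-generated text \cite{Sol}, and \cite{VKS} discusses the exponents of optimal tests for that problem. We know of no work after \cite{FLL} on the family \eqref{Jl}.

Theorem B is close in spirit to the flexibility theorems for the pressure function in \cite{KQ} and \cite{HLT}. As in \cite{KQ}, we prescribe the potentials near subshifts of chosen entropy, and we tell the subshifts apart by marker words, a standard device of symbolic dynamics. Those theorems concern linear families of continuous potentials. Here the curve $\lambda\mapsto\log J_\lambda$ is not linear, and adding coboundaries to $\log J_0$ and $\log J_1$ would change its integrals. So we have to build normalized potentials directly.

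Section \ref{tests} defines the tests and states the main results. Section \ref{ld} gives a variational formula for the decay rate and deduces the inequalities. The construction behind the sharpness statements is in Section \ref{constr}. Theorems A and B are proved in Section \ref{profile}, and Theorem C in Section \ref{loss}. Section \ref{example} contains an explicit example with three symbols.

\section{Preliminaries on Bayesian Tests}\label{tests}

Hypothesis $H_j$ says that $y$ is distributed according to $\mu_j$, and it has prior probability $\pi_j>0$, for $j=0,1$. Given a H\"older function $f$, set $S_nf:=\frac1n\sum_{i=0}^{n-1}f\circ\sigma^i$. We reject $H_0$ when $S_nf\le u$. With the best threshold, the probability of a wrong decision is
\[
e_n(f):=\inf_{u\in\mathbb R}\big[\pi_0\,\mu_0(S_nf\le u)+\pi_1\,\mu_1(S_nf>u)\big].
\]
Its \emph{decay rate} is $\cE(f):=-\lim_n\frac1n\log e_n(f)$. By Proposition \ref{var} below, this limit exists, does not depend on the prior, and belongs to $[0,C]$. We put
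\[
R(\lambda):=\cE(\log J_\lambda)\qquad\text{and}\qquad\tR(\lambda):=\cE(-\log J_\lambda).
\]
Thus $R$ is the rate considered in \cite{FLL}, and $\tR$ is the rate for the reversed rejection region.

The first result compares a fixed $\lambda$ with $\lambda=0$.

\begin{thmA}
Let $0<\lambda<1$. The closure of the set of triples $(C,R(0),R(\lambda))$, taken over all $d\ge2$ and all pairs, consists of the points $(c,r,s)$ with $0\le r\le c$ and $0\le s\le c$ such that
\begin{equation}\label{regionA}
s\le r\qquad\text{or}\qquad 1-\lambda+\lambda e^{c-r}\le e^{r}.
\end{equation}
Every pair satisfies
\begin{equation}\label{ratio}
R(\lambda)\le\Big(1+\frac1\lambda\Big)R(0),
\end{equation}
and for each fixed $d\ge2$ the constant $1+1/\lambda$ is the best possible.
\end{thmA}

So there are two regimes. When the second inequality in \eqref{regionA} fails, the mixture gains nothing over $\lambda=0$. When it holds, the mixture can come arbitrarily close to the whole Chernoff information.

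The second result concerns all values of $\lambda$ at once.

\begin{thmB}
Let $d\ge2$, $c>0$ and $\max\{c/2,\,c-\log d\}\le r\le c$. For every continuous function $\rho:(0,1)\to[0,c]$ there is a sequence of Markov pairs on $d$ symbols along which
\[
C\to c,\qquad R(0)\to r,\qquad R\to\rho\ \text{ uniformly on compact subsets of }(0,1).
\]
For any other value of $r$, this fails for the constant function $\rho=c$.
\end{thmB}

For the third result we enlarge the family of tests. Let $\cB$ be the set of H\"older functions $f$ with $\log\min\{J_0,J_1\}\le f\le\log\max\{J_0,J_1\}$. It contains the functions $\log J_\lambda$, the convex combinations of $\log J_0$ and $\log J_1$, and their versions with a H\"older weight $\lambda(y)$. Put
\[
R_*:=\sup_{f\in\cB}\cE(f)\qquad\text{and}\qquad\tR_*:=\sup_{f\in\cB}\cE(-f).
\]

\begin{thmC}
Fix $d\ge2$. The set of triples $(C,R(0),\tR(1))$ and the set of triples $(C,R_*,\tR_*)$, taken over all pairs on $d$ symbols, have the same closure. It consists of the points $(c,r_0,r_1)$ such that
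\begin{equation}\label{regionC}
0\le r_0\le c,\qquad 0\le r_1\le c,\qquad (c-r_0)+(c-r_1)\le\log d.
\end{equation}
\end{thmC}

In particular, $\max\{R(0),\tR(1)\}\ge C-\frac12\log d$. On the other hand, $C$ can be arbitrarily close to $\frac12\log d$ while the rates of all the statistics in $\cB$, with either rejection region, are uniformly as small as we wish. Remark \ref{bern} shows that this cannot happen for independent samples.

\section{Large Deviations and Two Inequalities}\label{ld}

For $\nu\in\cM$ and $0\le\lambda\le1$ define
\[
I_\lambda(\nu):=-h(\nu)-\int\log J_\lambda\,d\nu .
\]
This function of $\nu$ is bounded, affine and lower semicontinuous. It is non-negative because $P(\log J_\lambda)=0$. For $j=0,1$, the function $I_j$ vanishes only at $\mu_j$. We use the following classical result (see \cite{Kif} and \cite{Lop}): for H\"older $f$, the averages $S_nf$ satisfy the large deviation principle under $\mu_j$, with rate function $z\mapsto\inf\{I_j(\nu):\int f\,d\nu=z\}$.

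We say that $(\nu_0,\nu_1)\in\cM^2$ is \emph{admissible for $f$} if $\int f\,d\nu_0\le\int f\,d\nu_1$. The next proposition is a routine consequence of the large deviation principle.

\begin{prop}\label{var}
For every pair and every H\"older function $f$,
\begin{align}
C&=\min_{\nu\in\cM}\max\{I_0(\nu),I_1(\nu)\},\label{varC}\\
\cE(f)&=\min\big\{\max\{I_0(\nu_0),I_1(\nu_1)\}:(\nu_0,\nu_1)\text{ admissible for }f\big\}.\label{varE}
\end{align}
Moreover, $\cE(f)\le C$, with equality for $f=\log J_0-\log J_1$.
\end{prop}

\begin{proof}
The pressure in \eqref{defC} equals $-\min_\nu[bI_0(\nu)+(1-b)I_1(\nu)]$. It is zero at $b=0$ and $b=1$, and negative in between. At a minimum point $b\in(0,1)$ its derivative vanishes. This derivative is $I_1(\nu^*)-I_0(\nu^*)$, where $\nu^*$ is the equilibrium measure \cite{PP}. Hence $I_0(\nu^*)=I_1(\nu^*)=C$. Every $\nu$ satisfies $bI_0(\nu)+(1-b)I_1(\nu)\ge C$, and \eqref{varC} follows.

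Call $V$ the right side of \eqref{varE}; the minimum exists by compactness. If $0\le v<V$, the compact set $\{\int f\,d\nu:I_1(\nu)\le v\}$ lies strictly to the left of the compact set $\{\int f\,d\nu:I_0(\nu)\le v\}$. With a threshold strictly between them, the large deviation upper bound gives $e_n(f)\le e^{-nv+o(n)}$. Hence $e_n(f)\le e^{-nV+o(n)}$, which is trivially true also when $V=0$.

For the converse, assume first that $\int f\,d\nu$ is not constant on $\cM$. Take a minimizer in \eqref{varE}. Mix $\nu_0$ with a small amount of a measure minimizing $\int f\,d\nu$, and $\nu_1$ with a small amount of a maximizing one. We get $\int f\,d\nu_0<z<\int f\,d\nu_1$ for some $z$, with $I_j(\nu_j)\le V+\eps$. Every threshold satisfies $u\ge z$ or $u<z$, so
\[
e_n(f)\ge\min\{\pi_0\mu_0(S_nf<z),\ \pi_1\mu_1(S_nf>z)\}\ge e^{-n(V+\eps)+o(n)}.
\]
If $\int f\,d\nu$ has a constant value $z$, then $V=0$, and $f=z+g\circ\sigma-g$ by Liv\v{s}ic's theorem \cite{PP}. In this case $e_n(f)\ge\min\{\pi_0\mu_0(g\circ\sigma^n\le g),\,\pi_1\mu_1(g\circ\sigma^n\ge g)\}$. Comparing $g$ and $g\circ\sigma^n$ with a median of $g$ and using mixing, we see that both probabilities have lower limit at least $1/4$. This proves \eqref{varE}.

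Since $(\nu^*,\nu^*)$ is admissible, $\cE(f)\le C$. For $f=\log J_0-\log J_1$, admissibility reads $I_1(\nu_0)-I_0(\nu_0)\le I_1(\nu_1)-I_0(\nu_1)$. If $I_0(\nu_0)$ and $I_1(\nu_1)$ were both smaller than $C$, then by \eqref{varC} the left side would be positive and the right side negative.
\end{proof}

By \eqref{varE}, $R(\lambda)>0$ exactly when $\int\log J_\lambda\,d\mu_0>\int\log J_\lambda\,d\mu_1$. This is the range of $\lambda$ considered in \cite{FLL}.

Let $(\nu_0,\nu_1)$ be a minimizer in \eqref{varE} for $f=\log J_0$. Admissibility means that $h(\nu_1)+I_0(\nu_1)\le h(\nu_0)+I_0(\nu_0)$. Therefore
\begin{equation}\label{w0}
I_0(\nu_1)\le R(0)+h(\nu_0)-h(\nu_1),\qquad I_1(\nu_1)\le R(0).
\end{equation}
In the same way, a minimizer $(\nu_0',\nu_1')$ for $f=-\log J_1$ satisfies
\begin{equation}\label{w1}
I_0(\nu_0')\le\tR(1),\qquad I_1(\nu_0')\le\tR(1)+h(\nu_1')-h(\nu_0').
\end{equation}

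\begin{prop}\label{ineq}
For every pair:
\begin{itemize}
\item[(i)] $R(0)+\tR(1)\ge2C-\log d$, and in particular $R(0)\ge C-\log d$;
\item[(ii)] if $0<\lambda<1$ and $R(\lambda)>R(0)$, then $1-\lambda+\lambda e^{C-R(0)}<e^{R(0)}$.
\end{itemize}
\end{prop}

\begin{proof}
\emph{Item (i).} Entropies lie in $[0,\log d]$. By \eqref{w0} and \eqref{w1}, both $I_0$ and $I_1$ are at most $\frac12(R(0)+\tR(1)+\log d)$ at the measure $\frac12(\nu_1+\nu_0')$. Now apply \eqref{varC}. The second claim follows from $\tR(1)\le C$.

\emph{Item (ii).} Write $r=R(0)$, so that $r<R(\lambda)\le C$. Since $I_1(\nu_1)\le r<C$, formula \eqref{varC} gives $I_0(\nu_1)\ge C$. Hence $\int\log(J_1/J_0)\,d\nu_1=I_0(\nu_1)-I_1(\nu_1)\ge C-r$. The function $x\mapsto\log(1-\lambda+\lambda e^x)$ is convex and increasing, so Jensen's inequality yields
\[
\int\log\frac{J_\lambda}{J_0}\,d\nu_1\ge\log\big(1-\lambda+\lambda e^{C-r}\big).
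\]
For the other measure we have
\[
\int\log\frac{J_\lambda}{J_0}\,d\nu_0=I_0(\nu_0)-I_\lambda(\nu_0)\le r.
\]
Suppose that $1-\lambda+\lambda e^{C-r}\ge e^r$. Then $(\nu_0,\nu_1)$ is admissible for $\log(J_\lambda/J_0)$ as well as for $\log J_0$, and hence for their sum. This gives $R(\lambda)\le r$, a contradiction.
\end{proof}

\section{Markov Pairs with Prescribed Rates}\label{constr}

In this section we build pairs for which, in the limit, the minima in Proposition \ref{var} involve only finitely many measures, whose data we can choose.

A \emph{table} of length $L$ consists of an integer $0\le m\le L$ and a list of $L-m$ \emph{entries} $(p,q)\in[0,1]^2\setminus\{(0,0)\}$. It describes a periodic pattern in which $m$ symbols are free and the others are prescribed. An entry gives the probabilities of a prescribed symbol under the two hypotheses. With sums taken over the entries, we define
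\begin{gather*}
h=\frac mL\log d,\qquad\alpha=-\frac1L\sum\log p,\qquad\beta=-\frac1L\sum\log q,\\
F(\lambda)=-h+\frac1L\sum\log\big((1-\lambda)p+\lambda q\big)\qquad(0<\lambda<1),\\
\overline F=-h+\frac1L\sum\log\max\{p,q\},\qquad\underline F=-h+\frac1L\sum\log\min\{p,q\}.
\end{gather*}
Here $\alpha,\beta\in[0,\infty]$. Given tables numbered $0,\dots,K$ and a probability vector $\theta=(\theta_0,\dots,\theta_K)$, we write $\alpha(\theta)=\sum\theta_k\alpha_k$, $\beta(\theta)=\sum\theta_k\beta_k$ and $F(\theta,\lambda)=\sum\theta_kF_k(\lambda)$, where $0\cdot\infty=0$.

\begin{prop}\label{real}
Fix $d\ge2$, $K\ge1$ and $0<\chi<1$, and let $L$ be large enough in terms of $K$ and $\chi$. Consider tables $0,\dots,K$ of length $L$ with $m_k\le\chi L$ for all $k$, and with
\[
\alpha_0=\beta_1=0,\qquad\beta_0=\alpha_1=\infty .
\]
Then there is a sequence of Markov pairs on $d$ symbols, indexed by a superscript $t$, with the following properties as $t\to\infty$.
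\begin{itemize}
\item[(a)] $C^t\to\min_\theta\max\{\alpha(\theta),\beta(\theta)\}$.
\item[(b)] $\liminf R^t(0)\ge\min\{\beta_k:\alpha_k<\infty\}$ and $\liminf\tR^t(1)\ge\min\{\alpha_k:\beta_k<\infty\}$.
\item[(c)] If $\alpha_k$ and $\beta_k$ are finite, then $\limsup R^t(0)\le\max\{\beta_k,\ \alpha_k+h_k-h_0\}$.
\item[(d)] If $\lambda_t\to\lambda\in(0,1)$, then
\begin{align*}
\liminf R^t(\lambda_t)&\ge\inf\big\{\max\{\alpha(\theta),\beta(\theta')\}:F(\theta,\lambda)\le F(\theta',\lambda)\big\},\\
\limsup R^t(\lambda_t)&\le\inf\big\{\max\{\alpha(\theta),\beta(\theta')\}:F(\theta,\lambda)<F(\theta',\lambda)\big\}.
\end{align*}
\item[(e)] If $\overline F_k<\underline F_l$, then $\limsup R_*^t\le\max\{\alpha_k,\beta_l\}$ and $\limsup\tR_*^t\le\max\{\alpha_l,\beta_k\}$.
\end{itemize}
\end{prop}

The proof takes up the rest of the section.

\subsection{The Subshifts}

Choose an integer $U\ge1$ with $U/(U+1)>\chi$. For each $k$ take a pattern of length $L$ in the symbols $1,2,*$ of the form
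\[
w_k=2\,1^{U+1+k}\,2\,v_k .
\]
Here $v_k$ is a word in the symbols $2$ and $*$ with exactly $m_k$ stars, at most $U$ of them consecutive. Such a word exists as soon as $(L-U-K-3)\,U/(U+1)\ge\chi L$. We index the positions of $w_k$ modulo $L$. We attach the entries of table $k$, in any order, to the $L-m_k$ positions without a star.

Let $X_{k,i}$ be the set of $y\in\Omega$ such that $y_s=w_k(i+s)$ whenever $w_k(i+s)\ne*$. Put $X_k=\bigcup_iX_{k,i}$ and $X=\bigcup_kX_k$. A \emph{word} of a subshift is a finite block occurring in one of its points. Since $\sigma X_{k,i}=X_{k,i+1}$, every word of $X_k$ extends on the left to a longer word of $X_k$.

Set $N=2L$. A word of $X_k$ of length $N$ contains a complete marker $2\,1^{U+1+k}\,2$, and in $X$ the runs of more than $U$ ones occur only in markers. Hence each word of $X$ of length at least $N$ is an initial block of points of exactly one set $X_{k,i}$. We call $(k,i)$ its \emph{label}. It follows that the sets $X_{k,i}$ are disjoint. It also follows that $y\in X$ whenever all its blocks of length $N+1$ are words of $X$, because successive blocks of length $N$ then have successive labels.

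An invariant probability on $X_k$ gives mass $1/L$ to each $X_{k,i}$ and has entropy at most $h_k$. The entropy equals $h_k$ for the measure $\omega_k$ obtained by choosing $i$ uniformly and filling the stars with independent uniform letters.

\subsection{Transition Probabilities with Zeros}

We next define functions $G_0,G_1\ge0$ with $\sum_aG_j(ay)=1$. Call $y$ \emph{active} if $y_0\dots y_{2N-1}$ is a word of $X$, and in that case let $(k,i)$ be the label of this word.
\begin{itemize}
\item If $y$ is active and $w_k(i-1)=*$, put $G_0(ay)=G_1(ay)=1/d$ for all $a$.
\item If $y$ is active and $w_k(i-1)$ is a letter $a$ with entry $(p,q)$, put $G_0(ay)=p$ and $G_1(ay)=q$. Divide the remaining masses equally among the other letters.
\item If $y$ is not active, put $G_j(ay)=1$ for the least letter $a$ such that $a\,y_0\dots y_{\ell_j(y)-1}$ is a word of $X_j$. Here, for any $y$ and for $j=0,1$, we denote by $\ell_j(y)$ the largest $\ell\in\{0,\dots,N\}$ such that $y_0\dots y_{\ell-1}$ is a word of $X_j$.
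\end{itemize}
Both functions depend on $2N+1$ coordinates. On $X_{k,i}$ the value of $(G_0,G_1)$ is $(1/d,1/d)$ if $w_k(i)=*$, and is the entry at position $i$ otherwise. Write $G_\lambda=(1-\lambda)G_0+\lambda G_1$. If $\nu\in\cM$ is carried by $X$ and $\theta_k=\nu(X_k)$, we obtain
\begin{equation}\label{onX}
\int\log G_\lambda\,d\nu=F(\theta,\lambda)\qquad(0<\lambda<1),
\end{equation}
and, since $h(\nu)\le\sum\theta_kh_k$,
\begin{equation}\label{onX2}
-h(\nu)-\int\log G_0\,d\nu\ge\alpha(\theta),\qquad-h(\nu)-\int\log G_1\,d\nu\ge\beta(\theta).
\end{equation}

The purpose of the third rule is that a chain driven by $G_j$ which leaves its pattern is led into $X_j$ and stays there. The mass left over in the second rule therefore creates no new invariant measures.

\begin{lemma}\label{absorb}
Let $j\in\{0,1\}$. If $\nu\in\cM$ and $G_j>0$ $\nu$-almost everywhere, then $\nu(X)=1$.
\end{lemma}

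\begin{proof}
Almost every $y$ satisfies $G_j(\sigma^sy)>0$ for all $s\ge0$. Fix such a point. Call $s$ \emph{bad} if $y_s\dots y_{s+N}$ is not a word of $X$.

Let $s\ge N$ be bad. For $s-N<s'\le s$, the first $2N$ symbols of $\sigma^{s'}y$ contain this block, so $\sigma^{s'}y$ is not active. The third rule then forces the letter $y_{s'-1}$ and gives $\ell_j(\sigma^{s'-1}y)\ge\min\{N,\ell_j(\sigma^{s'}y)+1\}$. After these $N$ steps, $\ell_j(\sigma^{s-N}y)=N$.

We claim that $y_{s'-1}\dots y_{s'+N-1}$ is a word of $X_j$ whenever $s'\ge1$ and $\ell_j(\sigma^{s'}y)=N$. If $\sigma^{s'}y$ is not active, this is the third rule. If it is active, its label has the form $(j,i)$. As $\alpha_0=\beta_1=0$, all entries of table $0$ have $p=1$ and all entries of table $1$ have $q=1$. So $G_j$ gives positive probability only to letters allowed by $w_j$, and the claim holds again.

In this situation $s'-1$ is not bad and $\ell_j(\sigma^{s'-1}y)=N$. By descending induction, no index smaller than $s-N$ is bad. Thus any two bad indices differ by at most $N$, and $\sum_s\nu(s\text{ is bad})\le N+1$. The terms of this series are equal by invariance, so they all vanish.
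\end{proof}

\subsection{Positive Jacobians}

For integers $t\ge1$ put
\begin{equation}\label{Jt}
J_0^t=(1-e^{-t^2})\,G_0+\frac{e^{-t^2}}d,\qquad J_1^t=(1-e^{-t})\,G_1+\frac{e^{-t}}d .
\end{equation}
Table $0$ contains the entry $(1,0)$, so $G_0\ne G_1$, and \eqref{Jt} defines a Markov pair for large $t$. From the values of $G_0$ and $G_1$ on $X$ we get, whenever $\lambda_t\to\lambda\in(0,1)$,
\begin{equation}\label{omega}
I_0^t(\omega_k)\to\alpha_k,\qquad I_1^t(\omega_k)\to\beta_k,\qquad\int\log J^t_{\lambda_t}\,d\omega_k\to F_k(\lambda).
\end{equation}
The two different speeds in \eqref{Jt} are needed for the last assertion of the next lemma.

\begin{lemma}\label{limit}
Let $j\in\{0,1\}$. Suppose that, along a subsequence, $\nu^t\to\nu$ in $\cM$, $\lambda_t\to\lambda\in(0,1)$ and $I_j^t(\nu^t)$ is bounded. Then $\nu(X)=1$. With $\theta_k=\nu(X_k)$, the lower limit of $I_j^t(\nu^t)$ is at least $\alpha(\theta)$ if $j=0$, and at least $\beta(\theta)$ if $j=1$. Moreover,
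\[
\limsup\int\log J^t_{\lambda_t}\,d\nu^t\le F(\theta,\lambda),
\]
and if $j=0$ these integrals converge to $F(\theta,\lambda)$.
\end{lemma}

\begin{proof}
The set $Z=\{G_j=0\}$ is open and closed. The integrals $-\int\log J_j^t\,d\nu^t$ are bounded. The function $-\log J_j^t$ is non-negative, and on $Z$ it is at least $t^2$ if $j=0$ and at least $t$ if $j=1$. Hence $\nu^t(Z)=O(t^{-2})$ if $j=0$, and $\nu^t(Z)=O(t^{-1})$ if $j=1$. So $\nu(Z)=0$, and Lemma \ref{absorb} gives $\nu(X)=1$.

Outside $Z$, the functions $\log J_j^t$ and $\log J^t_{\lambda_t}$ converge uniformly to the continuous functions $\log G_j$ and $\log G_\lambda$. On $Z$ they are negative. The inequalities now follow from \eqref{onX}, \eqref{onX2} and the upper semicontinuity of entropy. Finally, $|\log J^t_{\lambda_t}|\le t+\log(d/\lambda_t)$ everywhere. So for $j=0$ the integral of $\log J^t_{\lambda_t}$ over $Z$ is $O(t^{-1})$.
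\end{proof}

\begin{proof}[Proof of Proposition \ref{real}]
For the upper bounds in (a) and (d), insert the measures $\sum\theta_k\omega_k$ and $\sum\theta'_k\omega_k$ in Proposition \ref{var} and use \eqref{omega}. In (d), the strict inequality makes them admissible for large $t$.

For each lower bound we may assume that the lower limit is finite. We pass to a subsequence along which it is a limit and the minimizers in Proposition \ref{var} converge. For (a), apply Lemma \ref{limit} to the minimizer in \eqref{varC}, with both values of $j$. For (d), apply it to $\nu_0^t$ with $j=0$ and to $\nu_1^t$ with $j=1$. The resulting vectors $\theta,\theta'$ satisfy
\[
F(\theta,\lambda)=\lim\int\log J^t_{\lambda_t}\,d\nu_0^t\le\limsup\int\log J^t_{\lambda_t}\,d\nu_1^t\le F(\theta',\lambda),
\]
and $\max\{\alpha(\theta),\beta(\theta')\}\le\liminf R^t(\lambda_t)$.

For (b), the inequalities \eqref{w0} show that $I_0^t(\nu_1^t)$ and $I_1^t(\nu_1^t)$ are both bounded. Lemma \ref{limit} gives a vector $\theta$ with $\alpha(\theta)<\infty$ and $\beta(\theta)\le\liminf R^t(0)$. This proves the first claim. The second follows in the same way from \eqref{w1}.

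For (c), let $\xi$ be the uniform Bernoulli measure. Since $G_0$ vanishes on a cylinder, $I_0^t(\xi)\to\infty$. For large $t$ there is therefore a convex combination $\nu_0$ of $\omega_0$ and $\xi$ with
\[
I_0^t(\nu_0)=\max\{I_0^t(\omega_0),\ I_0^t(\omega_k)+h_k-h_0\}.
\]
As $h(\nu_0)\ge h_0$, we have $h(\nu_0)+I_0^t(\nu_0)\ge h_k+I_0^t(\omega_k)$. Thus $(\nu_0,\omega_k)$ is admissible for $\log J_0^t$, and \eqref{omega} gives (c).

For (e), note that $\int\log\max\{J_0^t,J_1^t\}\,d\omega_k\to\overline F_k$ and $\int\log\min\{J_0^t,J_1^t\}\,d\omega_l\to\underline F_l$. So for large $t$, and simultaneously for all $f\in\cB^t$, the couple $(\omega_k,\omega_l)$ is admissible for $f$ and $(\omega_l,\omega_k)$ is admissible for $-f$. We conclude by \eqref{varE} and \eqref{omega}.
\end{proof}

\section{The Decay Rate as a Function of the Mixture}\label{profile}

Theorem B and most of Theorem A come from the following result.

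\begin{thm}\label{main}
Let $d\ge2$ and $0<r<c<r+\log d$. Let $\Lambda\subset(0,1)$ be compact and non-empty, and assume one of the following:
\begin{itemize}
\item[(i)] $r>c/2$;
\item[(ii)] $\Lambda=\{\lambda\}$ and $1-\lambda+\lambda e^{c-r}<e^r$.
\end{itemize}
Then for every continuous $\rho:\Lambda\to[0,c]$ and every $\eps>0$ there is a Markov pair on $d$ symbols with $|C-c|<\eps$, $|R(0)-r|<\eps$ and $\sup_\Lambda|R-\rho|<4\eps$.
\end{thm}

The idea is to make the statistic almost insensitive to deviations under $H_0$. A deviation of cost $s$ will lower its mean by only $\eta s$, where $\eta$ is very small. Under $H_1$ there will be cheap deviations whose means are concave functions of $\lambda$, with maxima at points and heights of our choice. Differences of order $\eta$ in these heights then produce differences of order one in $R$.

\begin{proof}
\emph{Step 1: the parameters.} Put $\kappa=c-r$ and fix $\kappa'\in(\kappa,\log d)$. Choose $\tau>0$ with
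\[
3\tau<\min\{\eps,\ \kappa,\ 1-\kappa'/\log d\}.
\]
Choose $\delta>0$ such that $|\rho(\lambda)-\rho(z)|<\eps$ whenever $\lambda,z\in\Lambda$ and $|\lambda-z|<\delta$. Then take $\eta>0$ so small that $\kappa+c\eta<\kappa'$, that $c\eta\le3\tau\delta^2/8$, and that there are $x_0\in[0,c]$ and $x_1\in[0,r]$ with
\begin{equation}\label{x}
(1-\lambda)e^{-x_0}+\lambda e^{-x_1}=e^{-\kappa-c\eta}\qquad\text{for all }\lambda\in\Lambda .
\end{equation}
In case (i) we have $\kappa<r$, and $x_0=x_1=\kappa+c\eta$ works for small $\eta$. In case (ii) we have $(1-\lambda)e^{-c}+\lambda e^{-r}<e^{-\kappa}$. For small $\eta$, the intermediate value theorem gives a solution on the segment from $(0,0)$ to $(c,r)$.

\medskip
\emph{Step 2: an envelope of concave functions.} For $z\in\Lambda$ and $\lambda\in[0,1]$ set
\[
D_z(\lambda)=-\tau(1+z)\log\frac{1+\lambda}2-\tau(2-z)\log\frac{2-\lambda}2 .
\]
Then $0\le D_z\le3\tau$, $D_z'(z)=0$ and $D_z''\ge3\tau/4$. Hence $D_z(\lambda)-D_z(z)\ge\frac38\tau(\lambda-z)^2$. Define
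\[
\kappa_z=\kappa+\eta\rho(z)-D_z(z)\in(0,\kappa'),\qquad\Phi_z(\lambda)=-\kappa_z-D_z(\lambda).
\]
If $|\lambda-z|<\delta$ we use $\Phi_z(\lambda)\le-\kappa-\eta\rho(z)$, and otherwise we have $\Phi_z(\lambda)\le-\kappa-c\eta$. In both cases,
\begin{equation}\label{up}
\Phi_z(\lambda)\le-\kappa-\eta(\rho(\lambda)-\eps)\qquad\text{for all }\lambda,z\in\Lambda .
\end{equation}
On the other hand, $\Phi_z(z)=-\kappa-\eta\rho(z)$. By continuity and compactness there is a finite set $\Gamma\subset\Lambda$ such that
\begin{equation}\label{low}
\max_{z\in\Gamma}\Phi_z(\lambda)>-\kappa-\eta(\rho(\lambda)+\eps)\qquad\text{for all }\lambda\in\Lambda .
\end{equation}

\medskip
\emph{Step 3: the tables.} We use three tables numbered $0,1,2$, and one more for each $z\in\Gamma$. All entries that are not listed equal $(1,1)$.
\begin{itemize}
\item Table $0$ has $m=\lceil L\kappa/\log d\rceil$ and one entry $(1,0)$.
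\item Table $1$ has $m=\lceil L\kappa'/\log d\rceil$ and one entry $(0,1)$.
\item Table $2$ has $m=0$. It has $L-2$ entries $(e^{-x_0},e^{-x_1})$, one entry $(e^{-Lc+(L-2)x_0},1)$ and one entry $(1,e^{-Lr+(L-2)x_1})$.
\item Table $z$ has $m=\lceil L\kappa_z/\log d\rceil$. It has $\lfloor L\tau(1+z)\rfloor$ entries $(\frac12,1)$, $\lfloor L\tau(2-z)\rfloor$ entries $(1,\frac12)$ and one entry $(0,1)$.
\end{itemize}
For large $L$ there is room for these entries, by the choice of $\tau$, and Proposition \ref{real} applies with any fixed $\chi\in(\kappa'/\log d,1)$. An entry with one coordinate equal to $1$ contributes $O(1/L)$ to $F(\lambda)$, uniformly on $\Lambda$, whatever the other coordinate is. Using \eqref{x}, we obtain the following values.
\begin{center}
\begin{tabular}{c|ccc}
table & $\alpha$ & $\beta$ & $\lim_{L\to\infty}F(\lambda)$, uniformly on $\Lambda$\\\hline
$0$ & $0$ & $\infty$ & $-\kappa$\\
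$1$ & $\infty$ & $0$ & $-\kappa'$\\
$2$ & $c$ & $r$ & $-\kappa-c\eta$\\
$z$ & $\infty$ & $<\eps$ & $\Phi_z(\lambda)$
\end{tabular}
\end{center}
Fix $L$ so large that each $F$ differs from its limit by less than $\eta\eps$ on $\Lambda$, and take the pairs given by Proposition \ref{real}.

\medskip
\emph{Step 4: the rates.} Only table $2$ has both $\alpha$ and $\beta$ finite. So (a) gives $C^t\to c$, and (b) gives $\liminf R^t(0)\ge r$. Since $h_0\ge\kappa$, item (c) with $k=2$ gives $\limsup R^t(0)\le r$.

Let $\lambda_t\to\lambda$ in $\Lambda$. If $\alpha(\theta)<\infty$, then $\theta$ is carried by tables $0$ and $2$, and $\alpha(\theta)=c\,\theta_2$. Hence
\begin{equation}\label{side0}
\big|F(\theta,\lambda)+\kappa+\eta\,\alpha(\theta)\big|<\eta\eps .
\end{equation}
If $\beta(\theta')<\infty$, then $\theta'_0=0$. The limits of $F_1$ and $F_2$ are at most $-\kappa-\eta\rho(\lambda)$, so \eqref{up} gives
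\[
F(\theta',\lambda)<-\kappa-\eta(\rho(\lambda)-2\eps).
\]
For such vectors, $F(\theta,\lambda)\le F(\theta',\lambda)$ forces $\alpha(\theta)>\rho(\lambda)-3\eps$. By (d), we get $\liminf R^t(\lambda_t)\ge\rho(\lambda)-3\eps$.

If $\rho(\lambda)+3\eps\le c$, choose $\theta$ with $\alpha(\theta)=\rho(\lambda)+3\eps$. By \eqref{side0} and \eqref{low}, there is $z\in\Gamma$ with
\[
F(\theta,\lambda)<-\kappa-\eta(\rho(\lambda)+2\eps)<F_z(\lambda).
\]
As $\beta_z<\eps$, item (d) gives $\limsup R^t(\lambda_t)\le\rho(\lambda)+3\eps$. If $\rho(\lambda)+3\eps>c$, the same bound follows from $R^t\le C^t$.

These bounds hold for every convergent sequence $\lambda_t$ in the compact set $\Lambda$, and $\rho$ is continuous. Hence $\sup_\Lambda|R^t-\rho|<4\eps$ for large $t$.
\end{proof}

\begin{proof}[Proof of Theorem B]
Approximate $r$ by points $r_i$ of the open interval with endpoints $\max\{c/2,c-\log d\}$ and $c$. Apply case (i) of Theorem \ref{main} with $r_i$, with $\Lambda=[1/i,1-1/i]$ and with $\eps=1/i$.

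For the last assertion, the values $r>c$ and $r<c-\log d$ are excluded by Propositions \ref{var} and \ref{ineq}(i). If $r<c/2$, then $1-\lambda+\lambda e^{c-r}>e^r$ for $\lambda$ near $1$. For such $\lambda$, Proposition \ref{ineq}(ii) gives $\limsup R(\lambda)\le r<c$ along any sequence with $C\to c$ and $R(0)\to r$.
\end{proof}

In case (ii) we may take $r$ small, and then $\lambda$ small. This shows that the choice $\lambda=0$ can be almost useless while another member of the family is almost optimal.

\begin{cor}
Let $d\ge2$, $0<c\le\log d$ and $\eps>0$. There are a Markov pair on $d$ symbols and $\lambda\in(0,1)$ such that $R(0)<\eps$ and $c-\eps<R(\lambda)\le C<c+\eps$.
\end{cor}

\subsection{The Optimal Comparison with $\lambda=0$}

\begin{proof}[Proof of Theorem A]
The region in the statement is closed, and it contains all the triples by Propositions \ref{var} and \ref{ineq}(ii). We have to approximate each of its points.

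\medskip
\emph{Case 1: $1-\lambda+\lambda e^{c-r}\le e^r$.} After a small perturbation we may assume that $0<r<c$ and that the inequality is strict. Indeed, if $r<c$ we increase $r$ slightly, and if $r=c$ we use a nearby point with $c/2<r<c$. Now apply case (ii) of Theorem \ref{main} with $d>e^{c-r}$ and $\rho(\lambda)=s$.

\medskip
\emph{Case 2: $s\le r$.} We may assume that $0<s<r<c$. Put $\kappa=c-r$ and $\kappa'=\kappa r/(r-s)$, and take $d>e^{\kappa'}$. Use only the tables $0,1,2$ of Step 3 above, with $x_0=x_1=0$. As in Step 4, $C^t\to c$ and $R^t(0)\to r$.

As $L\to\infty$, the values $F_0,F_1,F_2$ at $\lambda$ tend to $-\kappa,-\kappa',0$. So $F_1<F_0<F_2$ for large $L$. In (d) we need only consider $\theta$ carried by tables $0$ and $2$, and $\theta'$ carried by tables $1$ and $2$. The best $\theta$ is concentrated on table $0$, and $\beta(\theta')=r\theta'_2$. Both infima in (d) therefore equal
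\[
r\,\frac{F_0-F_1}{F_2-F_1},
\]
which tends to $r(\kappa'-\kappa)/\kappa'=s$ as $L\to\infty$.

\medskip
It remains to treat \eqref{ratio}. It is trivial if $R(\lambda)\le R(0)$. Otherwise, Proposition \ref{ineq}(ii) and the inequality $e^{\lambda x}\le1-\lambda+\lambda e^x$ give $\lambda(C-R(0))<R(0)$. Hence $R(\lambda)\le C<(1+1/\lambda)R(0)$.

For the sharpness, fix $d$ and $1<b<1+1/\lambda$, and put $c=br$. For small $r>0$ we have $c<r+\log d$ and
\[
1-\lambda+\lambda e^{c-r}=1+\lambda(b-1)r+O(r^2)<e^r .
\]
Case (ii) of Theorem \ref{main}, with $\rho(\lambda)=c$, gives pairs on $d$ symbols for which $R(0)>0$ and $R(\lambda)/R(0)$ is arbitrarily close to $b$.
\end{proof}

\section{The Loss with Respect to the Chernoff Information}\label{loss}

\begin{proof}[Proof of Theorem C]
We have $R(0)\le R_*\le C$ and $\tR(1)\le\tR_*\le C$. By Proposition \ref{ineq}(i), both sets of triples lie in the closed convex region \eqref{regionC}.

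Conversely, take a point of the region with $\kappa:=2c-r_0-r_1<\log d$. Such points are dense in it. Fix $\kappa'\in(\kappa,\log d)$, let $L$ be large, and put $M=\lceil L\kappa'/\log d\rceil$. We apply Proposition \ref{real} to the following tables, in which the entries that are not listed equal $(1,1)$.
\begin{center}
\begin{tabular}{c|clccl}
table & $m$ & entries & $\alpha$ & $\beta$ & bound on the statistic\\\hline
$0$ & $0$ & $(1,0)$ once & $0$ & $\infty$ & \\
$1$ & $0$ & $(0,1)$ once & $\infty$ & $0$ & \\
$2$ & $M$ & $(e^{-Lr_0},0)$ once & $r_0$ & $\infty$ & $\overline F_2\le-r_0-\kappa'$\\
$3$ & $0$ & $(e^{-r_0-\kappa},e^{-r_0})$, $L$ times & $r_0+\kappa$ & $r_0$ & $\underline F_3=-r_0-\kappa$\\
$4$ & $M$ & $(0,e^{-Lr_1})$ once & $\infty$ & $r_1$ & $\overline F_4\le-r_1-\kappa'$\\
$5$ & $0$ & $(e^{-r_1},e^{-r_1-\kappa})$, $L$ times & $r_1$ & $r_1+\kappa$ & $\underline F_5=-r_1-\kappa$
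\end{tabular}
\end{center}
If $\alpha(\theta)$ and $\beta(\theta)$ are both finite, then $\theta$ is carried by tables $3$ and $5$, and
\[
\alpha(\theta)=c+(2\theta_3-1)(c-r_1),\qquad\beta(\theta)=c-(2\theta_3-1)(c-r_0).
\]
The larger of these numbers is at least $c$, with equality at $\theta_3=\frac12$. So (a) gives $C^t\to c$.

Since $r_1+\kappa\ge r_0$ and $r_0+\kappa\ge r_1$, item (b) gives $\liminf R^t(0)\ge r_0$ and $\liminf\tR^t(1)\ge r_1$. Item (e) with $(k,l)=(2,3)$ gives $\limsup R_*^t\le r_0$, and with $(k,l)=(4,5)$ it gives $\limsup\tR_*^t\le r_1$. Thus both triples converge to $(c,r_0,r_1)$.
\end{proof}

\begin{rmk}\label{bern}
On a fixed alphabet, the points $(c,0,0)$ with $c>0$ cannot be approached without memory. Suppose that $J_0$ and $J_1$ depend only on $y_0$. The minimizers in \eqref{w0} and \eqref{w1} may then be taken Bernoulli, since passing to the Bernoulli measure with the same marginal keeps the integrals and does not lower the entropy.

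Let $\psi_d(r)$ be the supremum of the difference in entropy between two distributions on $d$ letters whose Kullback--Leibler divergence, in one of the two orders, is at most $r$. By Pinsker's inequality, $\psi_d(r)\to0$ as $r\to0$. With $r=\max\{R(0),\tR(1)\}$, comparison of each minimizer with $\mu_0$ or $\mu_1$ gives
\[
[h(\nu_0)-h(\nu_1)]+[h(\nu_1')-h(\nu_0')]\le4\psi_d(r).
\]
One of the two brackets is at most $2\psi_d(r)$. Then \eqref{varC}, together with \eqref{w0} or \eqref{w1}, yields $C\le r+2\psi_d(r)$.
\end{rmk}

\section{An Example}\label{example}

The pairs built above have long memory, but the choice $\lambda=0$ already fails to be optimal for independent samples. Let $d=3$, and let $\mu_0$ and $\mu_1$ be the Bernoulli measures with weights
\[
p=\tfrac1{48}(27,16,5)\qquad\text{and}\qquad q=\tfrac1{48}(12,16,20).
\]
Here
\[
\int\log J_\lambda\,d\mu_0-\int\log J_\lambda\,d\mu_1=\frac{15}{48}\log\frac{27-15\lambda}{5+15\lambda},
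\]
so $R(\lambda)>0$ exactly when $\lambda<11/15$. We claim that
\[
R(0)<R(1/5)=C .
\]

The likelihood ratio is $p/q=(\frac94,1,\frac14)$, and
\[
\tfrac45\,p+\tfrac15\,q=\big(\tfrac12,\tfrac13,\tfrac16\big)=\tfrac13\sqrt{p/q}.
\]
Thus $\log J_{1/5}=\frac12(\log J_0-\log J_1)-\log3$, and Proposition \ref{var} gives $R(1/5)=C$.

The vectors $(1,1,1)$, $\log p$ and $\log(p/q)$ are linearly independent, because
\[
\frac{\log(27/16)}{\log(9/4)}<\frac34<\frac{\log(16/5)}{\log4}.
\]
So there is $v\in\mathbb R^3$ with $\sum v_a=0$, $\sum v_a\log p_a=0$ and $\sum v_a\log(p_a/q_a)=1$. The measure $\nu^*$ in the proof of Proposition \ref{var} is Bernoulli, with weights $w$ proportional to $p^bq^{1-b}$ for some $0<b<1$. For small $\eps>0$, let $\nu_0$ and $\nu_1$ be the Bernoulli measures with weights $w+\eps v$ and $w-\eps v$. They give $\log J_0$ the same integral, so $(\nu_0,\nu_1)$ is admissible for $\log J_0$. A first-order expansion gives
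\[
I_0(\nu_0)=C-(1-b)\eps+O(\eps^2),\qquad I_1(\nu_1)=C-b\,\eps+O(\eps^2).
\]
By \eqref{varE}, $R(0)<C$, as claimed.

\end{document}
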